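# A SHORT PROOF OF THE CHEN–ZENG THEOREMS ON RESTORING IMAGES WITH RICIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Zeng convexified the total variation model for Rician noise by adding a penalty of weight $M>0$. For data bounded above and away from zero, their denoising model has a solution with explicit positive bounds, and the solution is unique once $M$ reaches a threshold $M_0$ defined by Bessel functions. We give a shorter proof of this theorem. One identity, obtained by integrating a linear first order equation, supplies every Bessel estimate that is needed, and no asymptotic expansion is used. We also prove the deblurring theorem for nonnegative blurs that do not annihilate constants, with uniqueness when the blur is injective and $M\ge M_0$. Finally, the same identity shows by hand calculation that $M_0<0.94$.

**Key words.** Rician noise, total variation, convexity, deblurring, modified Bessel functions.

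**AMS subject classifications.** 49J45, 52A41, 33C10, 94A08

## 1. Introduction

A magnetic resonance scanner records a complex signal with Gaussian errors in both components, and the displayed image is its modulus. The resulting noise is Rician. Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with Lipschitz boundary. An image $u\ge0$ on $\Omega$ is observed as
$$f=\sqrt{(Au+\eta_1)^2+\eta_2^2},$$
where $A$ is a linear blur and $\eta_1,\eta_2$ are independent centered Gaussian noises of variance $\sigma^2$.

In [9], Getreuer, Tong and Vese combined the Rician likelihood with the total variation (TV) regularization of [13]. Their functional is not convex in general. In [11], Martín, Schiavi and Segura de León studied it through its Euler–Lagrange equation. In [6], following the treatment of multiplicative noise in [8], Chen and Zeng added a penalty and arrived at
$$\inf_{u\in\bar S(\Omega)}\ \int_\Omega\Big[\frac{(Au)^2}{2\sigma^2}-\log I_0\Big(\frac{f\,Au}{\sigma^2}\Big)+\frac M\sigma\big(\sqrt{Au}-\sqrt f\big)^2\Big]dx+\gamma\,\mathrm{TV}(u).\tag{1.1}$$
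Here $M,\sigma,\gamma>0$, $\bar S(\Omega)=\{u\in BV(\Omega):u\ge0\}$, and $I_n$ is the modified Bessel function of the first kind. Their convexity threshold is
$$M_0=\sup_{t\ge0}h(t),\qquad h(t)=t^{3/2}\,\frac{(I_0(t)+I_2(t))I_0(t)-2I_1(t)^2}{I_0(t)^2}.\tag{1.2}$$

The main theorem of [6] (Theorem 3.5 there) concerns the case where $A$ is the identity and $0<\inf f\le\sup f<\infty$. It gives existence and pointwise bounds for every $M>0$, and uniqueness for $M\ge M_0$. Theorem 4.2 of [6] extends existence and uniqueness to deblurring.

The laborious step is to show that $M_0$ is finite. In [6] this is done by expanding $I_0,I_1,I_2$ at infinity to second order, dividing and squaring the expansions, and checking that the two leading orders cancel. That argument gives no explicit bound, and the value $M_0\approx0.9366$ is found numerically. The journal version [7] treats sufficiently large $\sigma$, a restriction later removed by Chen, Li and Zeng [5]. We know [5] and [7] only from their abstracts, so our detailed comparison is with [6].

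The purpose of this note is to replace that step by an exact formula. If $r=I_1/I_0$, then $h=2t^{3/2}r'$, and
$$I_0^2=\sum_{k\ge0}a_kt^{2k}\qquad\text{implies}\qquad t^2r'I_0^2=\sum_{k\ge1}\frac{k}{2k-1}\,a_kt^{2k}.$$
The proof takes three lines. Since $a_k>0$, the bound $0\le t^2r'\le1$ can be read off without knowing the coefficients, and $M_0\le2$ follows. The formula also yields $r\le1$, so the integral representations used in [6] are no longer needed. The denoising theorem then follows from the first two derivatives of the integrand and a minimization over uniformly bounded functions.

Several ingredients are known. The Riccati equation for $r$ is classical; see Amos [3]. The inequality $t^2r'\le1$ is contained in the work of Yu [14, Theorem 2 and Lemma 3] on log-concavity of the Rice density. Yu also differentiates the Riccati equation, and then uses a sign-change analysis with a numerically verified lemma. We integrate the differentiated equation exactly instead. The resulting series can also be recovered from the expansions of Turán determinants by Mező and Baricz [12, Theorem 1]. Our contribution is the short derivation and its use for (1.1). None of these Bessel results is assumed below. The truncation argument comes from [4, 10], and the control of mean values in Section 4 is the standard one. Both are also used in [6].

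Section 2 lists the textbook facts that we use. Section 3 contains the whole proof of the denoising theorem, and Section 4 treats deblurring. Section 5, which the theorems do not depend on, bounds $M_0$ more precisely. Section 6 concludes.

## 2. Review of Total Variation and Bessel Functions

Write $\mathrm{TV}(u)=\int_\Omega|Du|$, a seminorm on $BV(\Omega)$. The following facts are in [2, Chapter 3].

* **(B1)** A sequence bounded in $BV(\Omega)$ has a subsequence converging in $L^1(\Omega)$ and a.e. to some $u\in BV(\Omega)$. Along it, $\mathrm{TV}(u)\le\liminf\mathrm{TV}(u_n)$.
* **(B2)** For constants $c\le\beta$, the truncation $\min\{\max\{u,c\},\beta\}$ has total variation at most $\mathrm{TV}(u)$.
* **(B3)** $BV(\Omega)\subset L^2(\Omega)$, and $\|u-m(u)\|_2\le C_\Omega\mathrm{TV}(u)$, where $m(u)$ is the mean of $u$.

From [1, §9.6] we need only
$$I_0(t)=\sum_{k\ge0}\frac{(t/2)^{2k}}{(k!)^2},\qquad I_0''+\frac{I_0'}t=I_0,\qquad I_0'=I_1,\qquad 2I_1'=I_0+I_2.\tag{2.1}$$
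Thus $r=I_1/I_0=(\log I_0)'$ is smooth and nonnegative on $[0,\infty)$, and the quotient rule gives $h=2t^{3/2}r'$. The entire function $I_0^2=\sum_{k\ge0}a_kt^{2k}$ has positive coefficients $a_k$.

## 3. The Denoising Model

Throughout, $f$ is measurable, infima and suprema of $f$ are essential, and
$$0<\alpha:=\inf_\Omega f\le\beta:=\sup_\Omega f<\infty.$$
For $y\in[\alpha,\beta]$ and $s\ge0$, put
$$\phi_y(s)=\frac{s^2}{2\sigma^2}-\log I_0\Big(\frac{ys}{\sigma^2}\Big)+\frac M\sigma(\sqrt s-\sqrt y)^2 .$$
When $A$ is the identity, (1.1) becomes
$$\inf_{u\in\bar S(\Omega)}E(u),\qquad E(u)=F(u)+\gamma\,\mathrm{TV}(u),\qquad F(u)=\int_\Omega\phi_{f(x)}(u(x))\,dx.\tag{3.1}$$

### 3.1. The Bessel estimate and convexity

**Lemma 3.1.** *For $t>0$ we have $0\le r\le1$ and $0\le r'\le\min\{1,t^{-2}\}$. In particular, $M_0\le2$.*

*Proof.* The differential equation in (2.1) says that
$$r'+\frac rt+r^2=1.\tag{3.2}$$
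Multiply (3.2) by $t$, differentiate, and subtract (3.2). This leaves $(tr')'+2r\cdot tr'=r/t$. Since $(I_0^2)'=2rI_0^2$, multiplication by $I_0^2$ gives
$$(tr'I_0^2)'=\frac{(I_0^2)'}{2t}=\sum_{k\ge1}ka_kt^{2k-2}.$$
Integrating from $0$ and multiplying by $t$, we get
$$t^2r'I_0^2=\sum_{k\ge1}\frac k{2k-1}\,a_kt^{2k}.\tag{3.3}$$
The right side lies between $0$ and $I_0^2$, term by term, so $0\le t^2r'\le1$. All three terms on the left of (3.2) are now nonnegative, hence $r\le1$ and $r'\le1$. Finally, $h=2t^{3/2}r'\le2\min\{t^{3/2},t^{-1/2}\}\le2$. □

Integrating $0\le r\le1$ gives $0\le\log I_0(t)\le t$. Therefore
$$\frac{(s-y)^2-y^2}{2\sigma^2}\le\phi_y(s)\le\frac{s^2}{2\sigma^2}+\frac M\sigma(s+y),\tag{3.4}$$
and $F$ is finite on nonnegative functions in $L^2(\Omega)$, which include $\bar S(\Omega)$. For $s>0$ and $t=ys/\sigma^2$, differentiation gives
$$\sigma^2\phi_y'(s)=s-y\,r(t)+M\sigma\big(1-\sqrt{y/s}\big),\tag{3.5}$$
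$$\sigma^2\phi_y''(s)=1+\frac{y^2}{2\sigma^2t^{3/2}}\big(M-h(t)\big).\tag{3.6}$$

**Proposition 3.2.** *If $M\ge M_0$, then $F$ is strictly convex on the nonnegative functions in $L^2(\Omega)$, and $E$ is strictly convex on $\bar S(\Omega)$.*

*Proof.* By (3.6), $\phi_y''\ge\sigma^{-2}$ on $(0,\infty)$. Being continuous at $0$, $\phi_y$ is strictly convex on $[0,\infty)$. Integrate over $\Omega$ and add the convex term $\gamma\,\mathrm{TV}$. □

### 3.2. Existence and uniqueness

**Theorem 3.3.** *Let $f\in L^\infty(\Omega)$ with $\inf_\Omega f>0$, and let $M,\sigma,\gamma>0$. Then (3.1) has a solution, and every solution $u^*$ satisfies*
$$0<\frac{M^2\sigma^2}{(\inf_\Omega f+M\sigma)^2}\,\inf_\Omega f\ \le\ u^*\ \le\ \sup_\Omega f\qquad\text{a.e. in }\Omega.$$
*If $M\ge M_0$, the solution is unique.*

This contains [6, Theorem 3.5], whose lower bound has the larger quantity $2\sup_\Omega f$ in place of $\inf_\Omega f$ in the denominator.

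*Proof.* Let $c$ be the stated lower bound, so that $c<\alpha$ and $\sqrt{\alpha/c}=1+\alpha/(M\sigma)$. For $y\in[\alpha,\beta]$, formula (3.5) and $0\le r\le1$ give
$$\sigma^2\phi_y'(s)>s-y>0\quad(s>\beta),\qquad\quad \sigma^2\phi_y'(s)<\alpha+M\sigma\big(1-\sqrt{\alpha/c}\big)=0\quad(0<s<c).$$
Together with (B2), this shows that truncating $u\in\bar S(\Omega)$ to $[c,\beta]$ strictly lowers $E$, unless $u$ already belongs to
$$K=\{u\in BV(\Omega):c\le u\le\beta\text{ a.e.}\}.$$
So the solutions of (3.1) are exactly the minimizers of $E$ over $K$.

On $K$ the integrand of $F$ is uniformly bounded, so a minimizing sequence in $K$ is bounded in $BV(\Omega)$. By (B1), a subsequence converges a.e. to some $u^*\in K$, with $\mathrm{TV}(u^*)\le\liminf\mathrm{TV}(u_n)$. Also $F(u_n)\to F(u^*)$ by bounded convergence. Hence $u^*$ is a solution. Uniqueness for $M\ge M_0$ follows from Proposition 3.2. □

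## 4. The Model with Blur

Let $A$ be a bounded linear operator on $L^2(\Omega)$ that is nonnegative, meaning that $v\ge0$ implies $Av\ge0$. The objective in (1.1) is
$$E_A(u)=F(Au)+\gamma\,\mathrm{TV}(u).$$
It is finite on $\bar S(\Omega)$, and by Proposition 3.2 it is convex when $M\ge M_0$. The next statement is [6, Theorem 4.2].

**Theorem 4.1.** *Let $f\in L^\infty(\Omega)$ with $\inf_\Omega f>0$, and let $M,\sigma,\gamma>0$. If $A\in\mathcal L(L^2(\Omega))$ is nonnegative and $A1\ne0$, then (1.1) has a solution. If also $M\ge M_0$ and $A$ is injective, the solution is unique.*

*Proof.* By (3.4), $E_A$ is bounded below, and both $\|Au_n\|_2$ and $\mathrm{TV}(u_n)$ are bounded along a minimizing sequence. By (B3), $u_n-m(u_n)$ is bounded in $L^2$. The identity
$$m(u_n)\,A1=Au_n-A\big(u_n-m(u_n)\big)$$
then shows that $m(u_n)$ is bounded. Thus $u_n$ is bounded in $L^2$ and in $BV$. By (B1), a subsequence converges in $L^1$ to some $u^*\in\bar S(\Omega)$.

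The functions $|u_n-u^*|$ are bounded in $L^2$ and tend to $0$ in $L^1$. Since bounded functions are dense in $L^2$, they tend to $0$ weakly in $L^2$. Nonnegativity of $A$ gives $|Av|\le A|v|$, so
$$\|Au_n-Au^*\|_1\le\int_\Omega A|u_n-u^*|\,dx=\big\langle|u_n-u^*|,A^*1\big\rangle\longrightarrow0.\tag{4.1}$$
Pass to a subsequence with $Au_n\to Au^*$ a.e. By (3.4) the integrand is at least $-\beta^2/(2\sigma^2)$, so Fatou's lemma and (B1) give $E_A(u^*)\le\liminf E_A(u_n)$. Hence $u^*$ is a solution.

If $M\ge M_0$ and $A$ is injective, Proposition 3.2 makes $E_A$ strictly convex, and the solution is unique. □

The proof in [6] invokes Fatou's lemma after obtaining only weak convergence of $Au_n$. Weak convergence gives lower semicontinuity for a convex integrand, but not in general. The estimate (4.1) supplies the missing step when $M<M_0$.

## 5. Numerical Value of the Threshold

The experiments in [6] take $M=0.94$, on the evidence of a computed graph of $h$. Identity (3.3) justifies this choice rigorously.

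**Proposition 5.1.** *We have $M_0<1$, and more precisely $M_0<0.94$.*

*Proof.* Squaring the series in (2.1) and using $\sum_j\binom kj^2=\binom{2k}k$, we find
$$a_k=\frac{1}{4^k(k!)^2}\binom{2k}k,\qquad a_0,\dots,a_4=1,\ \tfrac12,\ \tfrac3{32},\ \tfrac5{576},\ \tfrac{35}{73728}.$$
Hence $\frac{k+1}{2k+1}a_{k+1}=\frac{a_k}{2(k+1)^2}$, and (3.3) can also be written as $2r'I_0^2=\sum_{k\ge0}a_kt^{2k}/(k+1)^2$. Combining the two forms, with $z=t^2$ and any constant $C$,
$$\big(C-2(1+t^2)r'\big)I_0^2=\sum_{k\ge0}\Big(C-\frac1{(k+1)^2}-\frac{2k}{2k-1}\Big)a_kz^k.\tag{5.1}$$
If $C\ge13/9$, all terms with $k\ge2$ are nonnegative.

The arithmetic–geometric mean inequality gives $1+t^2\ge4(t^2/3)^{3/4}$, so $t^{3/2}\le0.57(1+t^2)$. Consequently $M_0\le0.57\,C$ whenever (5.1) is nonnegative for all $z\ge0$.

For $C=7/4$, the first three terms of (5.1) are
$$\tfrac34-\tfrac14z+\tfrac{11}{384}z^2.$$
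This quadratic has negative discriminant, so $M_0\le0.9975<1$.

For $C=1.649$, the first five terms sum to at least $P(z)/1000$, where
$$P(z)=649-300.5z+19z^2+3.3z^3+0.2z^4.$$
Here $P(3.6)=0.99712$, $P'(3.6)=1.9288$, and $P''\ge38$ on $[0,\infty)$. Taylor's formula gives $P\ge0.99712-1.9288^2/76>0$ on $[0,\infty)$. Thus $M_0\le0.57\cdot1.649=0.93993$. □

## 6. Conclusion

The Bessel estimates behind the Chen–Zeng model all follow from the identity (3.3), and the existence and uniqueness theorems need only positivity of its coefficients. The first five coefficients show in addition that the uniqueness statements in Theorems 3.3 and 4.1 apply to every $M\ge0.94$, whatever the noise level $\sigma>0$.
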